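# Sharp worst-case convergence rates of polynomial stability conditions for LPV systems with Poissonian parameter jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat's LMI condition for the mean-square stability of polynomial LPV systems with Poissonian parameter jumps is solved in practice with a Lyapunov matrix that is polynomial in the parameters. We determine how much decay rate can be lost by limiting its degree to $d$. For every given system with $n$ states and one parameter in a compact interval, the loss is $O(d^{-(4n+2)/(4n-1)})$. For every $n$, this order is attained by a perturbed Jordan block whose jump kernel vanishes at one point. Over all systems with any number of parameters and data of degree at most two and size at most one, the largest loss is of order $\min(1,n/d)$ when $n\ge2$ and of order $d^{-2}$ when $n=1$. Both lower bounds also hold with a constant kernel on a ball of suitable dimension.

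## 1 Introduction

Linear parameter-varying (LPV) systems whose parameters are piecewise constant and jump at Poissonian times extend Markov jump linear systems [2] to a continuum of modes. Briat [1] gave a stability condition, a bounded real lemma and a state-feedback design for them. These are parameter-dependent LMIs with an integral term, which he solves by taking polynomial decision variables and using sum of squares (SOS) programming. Output feedback and delays were later treated in [3, 4]. In [1], it is asked whether the stability condition is necessary, and it is argued that the SOS relaxation loses nothing in the one-parameter case if the degree is unrestricted. No estimate of the degree is given.

When the parameters are constant, the degree is well understood: a bound depending only on the dimension and the degree of the system suffices [5, 6]. The reason is that the rational solution of the Lyapunov equation can be multiplied by its denominator. The integral term forbids this operation. General approximation results for parameter-dependent LMIs [7] then give convergence, but no rate. Degree bounds are known for polynomial Lyapunov functions of nonlinear systems [8], with matching lower bounds in [9], but they concern the degree in the state. We know of no earlier rate, upper or lower, for the condition of [1].

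The objective of this paper is to find the worst-case rate. Let $\alpha^\star$ be the true mean-square decay rate of a system with $n$ states, and let $\alpha_d$ be the best rate certified by a Lyapunov matrix of degree $d$.

The first contribution is the exact exponent for a given system with one parameter in an interval. We prove that

$$\alpha^\star-\alpha_d=O(d^{-\kappa_n}),\qquad \kappa_n:=\frac{4n+2}{4n-1},$$

and we construct, for every $n$, a system whose loss is of exactly this order (Theorems 7 and 9). The exponents are $2,\ 10/7,\ 14/11,\ 6/5,\dots$, and they tend to one. In particular, no finite degree is exact, even for scalar systems. The example needs a kernel that vanishes somewhere, since convergence is geometric for positive kernels on an interval (Remark 8).

The second contribution is a uniform bound. If the system matrix and the jump intensity are bounded by $L$ and the data have degree at most $\ell$, then $\alpha^\star-\alpha_d\le Cn\ell L/d$ with an absolute constant $C$ (Theorem 5). The bound does not involve the number of parameters, the shape of the parameter set or the overshoot. For $\ell=2$ and $2\le n\le d$, it is attained up to an absolute factor (Theorem 10). The same example limits the state-feedback conditions of [1] (Corollary 13).

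Several ingredients are classical. Lemma 2 is the usual converse construction for jump systems; see [2], and [10] for general mode spaces in discrete time. Lemma 3 is a variant of Malmquist–Walsh interpolation, whose use for bounding functions of matrices appears in [11]. The proof of Theorem 5 starts, like [8], from a polynomial approximation of a finite-horizon Lyapunov function. The local Lyapunov matrix in Theorem 7 is modeled on the quasi-symmetrizer of D'Ancona and Spagnolo [12]. The first example is tuned to the threshold at which a nonlocal operator loses its principal eigenfunction, a phenomenon studied in the scalar case in [13].

**Outline.** Section 2 contains definitions and three lemmas. The upper bounds are proved in Section 3 and related to the SOS program in Section 4. Section 5 constructs the examples that attain them.

**Notations.** $\mathbb S^n$ is the space of real symmetric matrices, ordered by $\preceq$. The norm $\|\cdot\|$ is Euclidean or spectral, and $e_1,\dots,e_n$ is the standard basis. We write $\mathcal L_FP:=F^TP+PF$ and, for $F$ Hurwitz,
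$$\mathcal R_FX:=\int_0^\infty e^{tF^T}Xe^{tF}dt=-\mathcal L_F^{-1}X.$$
The letters $c,C$ denote positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 2 Preliminaries

We consider the system
$$\dot x(t)=A(\rho(t))x(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$
where $\rho(t)$ is a Markov jump process on a compact set $\mathcal P\subset\mathbb R^N$ that moves from $\rho$ to $d\theta$ at rate $\lambda(\rho,\theta)d\theta$. As in [1], both $A$ and the kernel $\lambda$ are polynomial, and $\lambda\ge0$ on $\mathcal P\times\mathcal P$. Put
$$\bar\lambda(\rho):=\int_{\mathcal P}\lambda(\rho,\theta)d\theta,\qquad H(\rho):=A(\rho)-\tfrac12\bar\lambda(\rho)I.$$
The stability condition of [1] reads
$$\mathcal L_{H(\rho)+\alpha I}P(\rho)+\int_{\mathcal P}\lambda(\rho,\theta)P(\theta)d\theta\preceq0,\qquad P(\rho)\succ0,\qquad\rho\in\mathcal P.\tag{2}$$

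**Definition 1.** The *decay rate* $\alpha^\star$ is the supremum of the real $\alpha$ for which there is a $C$ such that $\mathbb E\|x(t)\|^2\le Ce^{-2\alpha t}\|x(0)\|^2$ for all $t\ge0$, $x(0)$ and $\rho(0)$. The *certified rate* $\alpha_d$ is the supremum of the real $\alpha$ for which (2) has a polynomial solution of total degree at most $d$.

By [1, Theorem 5], a continuous solution of (2) implies $\alpha\le\alpha^\star$, so $\alpha_d\le\alpha^\star$. Adding a multiple of $I$ to $A$ shifts both rates equally, so their signs play no role. Multiplying $A$ and $\lambda$ by a positive number multiplies both rates by that number. We will repeatedly use that, for $F$ Hurwitz,
$$-\mathcal L_FP\succeq X\quad\Longrightarrow\quad P\succeq\mathcal R_FX.\tag{3}$$

**Lemma 2.** *Let $\alpha<\alpha^\star$. Then $F(\rho):=H(\rho)+\alpha I$ is Hurwitz on $\mathcal P$, and there is a continuous $P_\alpha\succ0$ such that*
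$$P_\alpha(\rho)=\mathcal R_{F(\rho)}X_\alpha(\rho),\qquad X_\alpha(\rho):=I+\int_{\mathcal P}\lambda(\rho,\theta)P_\alpha(\theta)d\theta.$$

*Proof.* Start from $(x,\rho)$. The event that no jump occurs before $t$ gives $\|e^{tH(\rho)}x\|^2\le\mathbb E\|x(t)\|^2$, so $F(\rho)$ is Hurwitz. Define $x^TP_\alpha(\rho)x:=\int_0^\infty e^{2\alpha t}\mathbb E\|x(t)\|^2dt$. This function is bounded and measurable in $\rho$. Conditioning on the first jump gives the stated identity. Since $X_\alpha$ is polynomial, $P_\alpha$ is continuous. ◇

Thus (2) is exact over continuous matrices, and the whole loss comes from the degree. The next lemma bounds a function of a matrix in terms of its trajectories.

**Lemma 3.** *Let $F,\Pi$ be $n\times n$ matrices with $F$ Hurwitz and $\prod_{j=1}^m(F-z_jI)\Pi=0$, where $m\le n$. Choose $\delta_j>0$ with $\delta_j\ge|\operatorname{Re}z_j|$. Let $u$ be entire, with $|u|\le M$ on $\mathcal U:=\bigcup_j\{|z-z_j|\le\delta_j/2\}$. Then there is a scalar function $g$ such that*
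$$u(F)\Pi=\int_0^\infty g(t)e^{tF}\Pi\,dt,\qquad\|g\|_{L_1}\le27^nM,\qquad\|g\|_{L_2}\le27^nM\max_j\sqrt{\delta_j}.$$
*In particular, if $F$ is real, $\Pi=I$, $X\succeq0$ and $x\in\mathbb R^n$, then*
$$\|X^{1/2}u(F)x\|^2\le27^{2n}M^2\max_j\delta_j\;x^T(\mathcal R_FX)x.\tag{4}$$

*Proof.* Put $\zeta_k=z_k+2\delta_k$, $r_k(z)=2\delta_k/(\zeta_k-z)$ and $b_k=r_k-1=(z-z_k)/(\zeta_k-z)$. Define entire functions by $u_1=u$ and
$$u_{k+1}(z)=-u_k(z)+2\delta_k\frac{u_k(z)-u_k(z_k)}{z-z_k}.$$
Then $u_k=u_k(z_k)r_k+b_ku_{k+1}$. Moreover, $\sup_{\mathcal U}|u_{k+1}|\le9\sup_{\mathcal U}|u_k|$; this is immediate outside the $k$-th disc and follows from the maximum principle inside it. Since $\prod_jb_j(F)\Pi=0$, we get
$$u(F)\Pi=\sum_{k=1}^mu_k(z_k)\,r_k(F)\prod_{j<k}b_j(F)\,\Pi.$$
Now $r_k(F)=\int_0^\infty2\delta_ke^{-\zeta_kt}e^{tF}dt$. As $\operatorname{Re}\zeta_k\ge\delta_k$, the density $2\delta_ke^{-\zeta_kt}$ has $L_1$-norm at most $2$ and $L_2$-norm at most $\sqrt{2\delta_k}$. Each factor $b_j(F)$ amounts to convolving with a measure of total variation at most $3$. The bounds on $g$ follow from $2\sum_{k\le m}27^{k-1}\le27^n$, and (4) follows from the Cauchy–Schwarz inequality. ◇

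The lower bounds use a standard estimate of Christoffel type.

**Lemma 4.** *Let $j$ be odd and let $p$ be a polynomial of degree at most $d$ that is nonnegative on $[-1,1]$. Then*
$$\int_{-1}^1\theta^{j-1}p(\theta)d\theta\ge\Lambda_{j,d}\,p(0),\qquad\Lambda_{j,d}:=\frac1j\Big(\frac{j}{e(d+j)}\Big)^j.$$

*Proof.* Call the integral $S$. The polynomial $Q(z)=\int_0^z\theta^{j-1}p(\theta)d\theta$ has degree at most $d+j$ and is bounded by $S$ on $[-1,1]$. Bernstein's growth inequality gives
$$|Q(z)|\le S\big(|z|+\sqrt{1+|z|^2}\big)^{d+j}\le Se^{(d+j)|z|},\qquad z\in\mathbb C.$$
The coefficient of $z^j$ in $Q$ is $p(0)/j$. Cauchy's estimate on the circle $|z|=j/(d+j)$ gives the result. ◇

## 3 Upper bounds on the conservatism

### 3.1 A uniform bound

In this subsection we assume, for some $L>0$ and some integer $\ell\ge1$, that
$$\|A(\rho)\|\le L\ \text{ and }\ \bar\lambda(\rho)\le L\ \text{ on }\mathcal P,\qquad\deg A\le\ell,\qquad\deg_\rho\lambda\le\ell.\tag{5}$$

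**Theorem 5.** *Under (5), for every compact $\mathcal P$ and every $d\ge1$,*
$$\alpha^\star-\alpha_d\le1740\,\frac{n\ell L}{d}.$$
*If $n=1$, then also $\alpha^\star-\alpha_d\le12\,\ell^2L/d^2$.*

*Proof.* We first approximate the solution of a single Lyapunov equation. Let $F$ be Hurwitz with $\|F\|\le1$, let $X\succeq0$ and let $0<\varepsilon\le1$. Put
$$G=F-\varepsilon I,\qquad T=8n/\varepsilon,\qquad k=\lceil36T\rceil,\qquad\omega(t)=\min(1,2-t/T),$$
$$P:=\int_0^{2T}\omega(t)\sum_{j=0}^k\frac{t^j}{j!}\mathcal L_G^jX\,dt.$$
We claim that
$$P\preceq\mathcal R_FX,\qquad-\mathcal L_{F-2\varepsilon I}P\succeq X.\tag{6}$$

Fix $x$. Let $f(t)=X^{1/2}e^{tG}x$, $\phi=\|f\|^2$, $\Phi_0=\int_0^\infty\phi$ and $\Phi_1=\int_1^\infty\phi$. We use Lemma 3 twice, with $\Pi=I$ and the eigenvalues $z_j$ of $G$.

First, take $u(z)=e^{Tz}$ and $\delta_j=|\operatorname{Re}z_j|\ge\varepsilon$, so that $M=e^{-\varepsilon T/2}$ is admissible. Then $f(T+t)=\int_0^\infty g(s)f(s+t)ds$, and Minkowski's inequality gives
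$$\int_T^\infty\phi\le27^{2n}e^{-8n}\Phi_0\le\Phi_0/4.$$

Second, take $u(z)=z^ie^{-z}$ and $\delta_j=2$, so that $\mathcal U\subset\{|z|\le3\}$. Applying (4) to the vector $e^Gx$ gives $\|f^{(i)}(0)\|^2\le2e^627^{2n}9^i\Phi_1$. Leibniz's rule then gives $|\phi^{(j)}(0)|\le2e^627^{2n}6^j\Phi_1$.

The numbers $x^TPx$ and $x^T(\mathcal L_GP)x$ are obtained from $\int_0^{2T}\omega\phi$ and $\int_0^{2T}\omega\phi'$ by replacing $\phi$ and $\phi'$ with their Taylor polynomials of degree $k$. In both cases, the error is at most
$$24e^6T\,27^{2n}\Phi_1\sum_{j>k}\frac{(12T)^j}{j!}\le24e^6Te^{T+12eT-k}\Phi_1\le24e^6Te^{-2T}\Phi_1\le\frac\varepsilon4\Phi_1.$$
Here we used $27^{2n}\le e^T$, $T\ge8$ and $\varepsilon\ge8/T$. Consequently,
$$\tfrac12\Phi_0\le x^TPx\le\Phi_0+\tfrac\varepsilon4\Phi_1\le\int_0^\infty e^{2\varepsilon t}\phi(t)dt=x^T(\mathcal R_FX)x.$$
Integration by parts gives
$$x^T(\mathcal L_GP)x\le-\phi(0)+\frac1T\int_T^{2T}\phi+\frac\varepsilon4\Phi_1\le-x^TXx+\varepsilon\Phi_0\le-x^TXx+2\varepsilon x^TPx.$$
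This proves (6).

We now return to the system. Taking $P=I$ in (2) and using $\|x(t)\|\ge e^{-Lt}\|x(0)\|$ gives $-L\le\alpha_0\le\alpha^\star\le L$. We may therefore assume $d\ge290n\ell$, and we set $\varepsilon=290n\ell/d$. For $\alpha^\star-L/2<\alpha<\alpha^\star$, the matrix $F$ of Lemma 2 has norm at most $3L$.

Apply the construction to $F(\rho)/(3L)$ and $X_\alpha(\rho)/(3L)$. It yields a polynomial $P(\rho)$ of degree at most $(k+1)\ell\le d$ such that $P\preceq P_\alpha$ and $-\mathcal L_{F-6L\varepsilon I}P\succeq X_\alpha$. Hence $P\succ0$ by (3), and $P$ satisfies (2) at the rate $\alpha-6L\varepsilon$. Letting $\alpha\uparrow\alpha^\star$ proves the first bound.

For $n=1$, we may assume $d\ge\ell$. Let $k=\lfloor d/\ell\rfloor+1$ and write $h=-F/(3L)=\sin^2\vartheta\in(0,1]$. The Fejér kernel $r=\sin^2k\vartheta/(k^2\sin^2\vartheta)$ is a polynomial in $h$ of degree $k-1$ that equals $1$ at $h=0$. It satisfies
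$$k^2(1-r)=4\sum_{j=1}^{k-1}(k-j)\sin^2j\vartheta.$$
From $|\sin k\vartheta|\le|\sin j\vartheta|+|\sin(k-j)\vartheta|$ and the Cauchy–Schwarz inequality,
$$\frac{j(k-j)}k\sin^2k\vartheta\le(k-j)\sin^2j\vartheta+j\sin^2(k-j)\vartheta.$$
Summing over $j$ gives $rh\le\varepsilon(1-r)$ with $\varepsilon=3/(k^2-1)$. The polynomial $p=(1-r)/h$ therefore satisfies $1/(h+\varepsilon)\le p\le1/h$. As above, $P=X_\alpha p/(6L)$ has degree at most $d$ and satisfies (2) at the rate $\alpha-3L\varepsilon$. Finally, $3L\varepsilon\le12\ell^2L/d^2$. ◇

### 3.2 The rate for a given one-parameter system

Let $\mathcal P=[-1,1]$ and $\lambda\not\equiv0$. Removing the factors that make a whole slice of $\lambda$ vanish, we write
$$\lambda(\rho,\theta)=a(\rho)\,b(\theta)\,\tilde\lambda(\rho,\theta),\qquad w:=ab.$$
The three factors are nonnegative polynomials on the domain, and no slice $\tilde\lambda(\rho,\cdot)$ or $\tilde\lambda(\cdot,\theta)$ with $\rho,\theta\in[-1,1]$ is identically zero. This is possible because the factors at interior points have even multiplicity.

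Let $\mathcal X$ be the space of $\mathbb S^n$-valued polynomials of degree at most $\deg_\rho\tilde\lambda$. Let $\mathcal X_+$ be the cone of those that are positive semidefinite on $[-1,1]$, and put $|X|=\int_{-1}^1\operatorname{tr}X$ on this cone. When the spectrum of every $H(\theta)$ lies in the closed left half-plane, define for $\varepsilon>0$
$$R_\varepsilon(\theta):=\mathcal R_{H(\theta)-\varepsilon I},\qquad(\mathcal K_\varepsilon X)(\rho):=\int_{-1}^1\tilde\lambda(\rho,\theta)w(\theta)R_\varepsilon(\theta)X(\theta)d\theta.$$
The operator $\mathcal K_\varepsilon$ preserves $\mathcal X_+$ and is nonincreasing in $\varepsilon$ on it. We call $A$ *irreducible* if the matrices $A(\rho)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Lemma 6.** *If $A$ is irreducible, then $\mathcal K_1^nX\succeq c|X|I$ on $[-1,1]$ for all $X\in\mathcal X_+$.*

*Proof.* Let $X\ne0$. The weight $\tilde\lambda(\rho,\cdot)w$ is positive almost everywhere. Hence the kernel of $(\mathcal K_1X)(\rho)$ consists of the $v$ such that $X(\theta)e^{tH(\theta)}v=0$ for all $t\ge0$ and all $\theta$. This is a proper subspace $\mathcal N_1$ that does not depend on $\rho$.

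Likewise, the kernel $\mathcal N_{j+1}$ of $\mathcal K_1^{j+1}X$ consists of the $v$ such that $e^{tH(\theta)}v\in\mathcal N_j$ for all $t$ and $\theta$. It is contained in $\mathcal N_j$, with equality only if $\mathcal N_j$ is invariant. Therefore $\mathcal N_n=\{0\}$. The result follows from the compactness of $\{X\in\mathcal X_+:|X|=1\}\times[-1,1]$. ◇

We can now state the main upper bound.

**Theorem 7.** *Let $\mathcal P$ be a compact interval. For every system (1) with $n$ states, there is a constant $C$, depending on the system, such that $\alpha^\star-\alpha_d\le Cd^{-\kappa_n}$ for all $d\ge1$.*

The proof compares two quantities. Lowering the rate by $\varepsilon$ creates a margin in (2). Making the Lyapunov matrix polynomial has a cost, which is concentrated near the parameters where $H+\alpha^\star I$ is not Hurwitz. One integer at each such parameter controls both quantities.

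*Proof.* The case $n=1$ is in Theorem 5, so let $n\ge2$ and $\mathcal P=[-1,1]$. If $\lambda\equiv0$, then $\det(-\mathcal L_F)P_\alpha$ is a polynomial solution of (2) whose degree is bounded independently of $\alpha$, and the result follows.

If $A$ is reducible, put it in block upper triangular form with diagonal blocks $A_1,A_2$. Then $\alpha^\star\le\min_i\alpha^\star(A_i)$. If $P_1,P_2$ satisfy (2) strictly for the two blocks, then $\operatorname{diag}(\eta P_1,P_2)$ satisfies it for $A$ when $\eta>0$ is small. Hence $\alpha_d\ge\min_i\alpha_d(A_i)$. Since $\kappa_n$ decreases with $n$, we conclude by induction.

We may thus assume that $A$ is irreducible, that $\lambda\not\equiv0$ and, after a shift, that $\alpha^\star=0$. By Lemma 2, the spectrum of $H$ lies in the closed left half-plane. Below, $\varepsilon>0$ is small and the constants do not depend on it.

**Step 1: the margin.** Define
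$$\mathcal E(\varepsilon):=\int_{-1}^1w(\theta)\int_0^\infty(1-e^{-2\varepsilon t})\|e^{tH(\theta)}\|^2dt\,d\theta\ \ge\ c\varepsilon.$$
Lemma 2 with $\alpha=-\varepsilon$ shows that $X^\varepsilon(\rho)=\int\tilde\lambda(\rho,\theta)b(\theta)P_{-\varepsilon}(\theta)d\theta$ is a nonzero element of $\mathcal X_+$ with $\mathcal K_\varepsilon X^\varepsilon\preceq X^\varepsilon$. Let $X_0$ be a limit point of $X^\varepsilon/|X^\varepsilon|$ as $\varepsilon\to0$. By monotonicity, $\mathcal K_\varepsilon X_0\preceq X_0$ for every $\varepsilon>0$. Lemma 6 then gives $X_0\succeq\mathcal K_1^nX_0\succeq cI$.

Since $\int\tilde\lambda(\rho,\theta)d\rho\ge c$, letting $\varepsilon\to0$ in $|\mathcal K_\varepsilon X_0|\le1$ yields
$$\int_{-1}^1w(\theta)\int_0^\infty\|e^{tH(\theta)}\|^2dt\,d\theta<\infty.\tag{7}$$
Similarly, letting $\varepsilon'\to0$ in $X_0-\mathcal K_\varepsilon X_0\succeq(\mathcal K_{\varepsilon'}-\mathcal K_\varepsilon)X_0$ yields $|X_0-\mathcal K_\varepsilon X_0|\ge c\,\mathcal E(\varepsilon)$. Put $Y=\mathcal K_\varepsilon^nX_0$. By Lemma 6, there is a constant $c_0>0$ such that
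$$0\preceq Y\preceq X_0,\qquad Y-\mathcal K_\varepsilon Y\succeq3\tau I,\qquad\tau:=c_0\,\mathcal E(\varepsilon).\tag{8}$$

It suffices to find a polynomial $\tilde P$ such that, on $[-1,1]$,
$$-\mathcal L_{H-\varepsilon I}\tilde P\succeq Y-\tau I,\qquad\int_{-1}^1\tilde\lambda(\cdot,\theta)w(\theta)\tilde P(\theta)d\theta\preceq\mathcal K_\varepsilon Y+\tau I.\tag{9}$$
Indeed, $\tilde P\succeq0$ by (3) and (8). For $P=a\tilde P$ and $\alpha=-\varepsilon$, the left-hand side of (2) is then at most $-a\tau I$.

To make $P$ positive definite, let $D_\varepsilon:=\det(-\mathcal L_{H-\varepsilon I})>0$, the determinant being taken on $\mathbb S^n$. The matrix $D_\varepsilon R_\varepsilon I$ is a positive definite polynomial of bounded degree. Its contribution to (2) is at most a constant multiple of $aI$. Adding a small enough multiple of it to $a\tilde P$ gives a solution of (2).

**Step 2: the critical parameters.** Substitute $\rho=\cos s$ with $s\in\mathbb R/2\pi\mathbb Z$, and keep the names of all functions. The weight $w$ becomes $v(s)=w(\cos s)|\sin s|$. By (7), $H$ is Hurwitz almost everywhere. Hence $D_0$ is not identically zero, and its set $\mathcal Z$ of real zeros is finite. These are the points where $H$ is not Hurwitz. Fix one of them and translate it to $s=0$.

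Let $i\omega$ be an imaginary eigenvalue of $H(0)$ of multiplicity $m$. Let $z_1(s),\dots,z_m(s)$ be the nearby eigenvalues of $H(s)$, and let $\Pi(s)$ be the associated spectral projector, which is analytic near $0$. We claim that there are real numbers $\omega_j$ such that, for real $s$,
$$z_j(s)=\hat z_j(s)+O(s^2),\qquad\hat z_j(s):=i\omega+i\omega_js.\tag{10}$$

To see this, write a cycle of eigenvalues as a Puiseux series $i\omega+\sum_{k\ge1}c_k\varsigma^k$ with $\varsigma^h=s$, and subtract $i\omega+i(\operatorname{Im}c_h)s$. The remainder has nonpositive real part whenever $\varsigma^h$ is real and small. Suppose that its leading term is $c'\varsigma^k$ with $c'\ne0$ and $k<2h$. The numbers $\operatorname{Re}(c'e^{i\pi jk/h})$, $0\le j<2h$, are nonpositive and sum to zero, so they all vanish. The cases $j=0,1$ force $c'$ to be imaginary and $k=h$. But $c'$ is real when $k=h$. This contradiction proves (10).

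For $S\subseteq\{1,\dots,m\}$, put
$$Q_S(s):=\prod_{j\in S}\big(H(s)-\hat z_j(s)I\big)\,\Pi(s).$$
Let $\mu\ge0$ be the least integer such that $\|Q_S(s)\|=O(|s|^{|S|-\mu})$ for all imaginary eigenvalues of $H(0)$ and all proper subsets $S$. By analyticity, one of these $Q_S$ satisfies $\|Q_S(s)\|\ge c|s|^{|S|-\mu}$ near $0$.

For this $S$ and small $s\ne0$, apply Lemma 3 with $\delta_j=Cs^2$ and $u(z)=e^{-z/s^2}\prod_{j\in S}(z-\hat z_j)$. By (10), $|u|\le C|s|^{|S|}$ on $\mathcal U$. Since $Q_S=u(H)\Pi e^{H/s^2}$, the Cauchy–Schwarz inequality gives
$$\int_{s^{-2}}^\infty\|e^{tH(s)}\|^2dt\ge c|s|^{-2\mu-2}.\tag{11}$$
Let $\nu$ be the integer with $v(s)\asymp|s|^\nu$ near $0$, and put $\chi:=\nu-2\mu-1$. By (7) and (11), the integer $\chi$ is positive. Integrating (11) over $|s|\le\sqrt\varepsilon$, we obtain
$$\chi\ge1,\qquad\mathcal E(\varepsilon)\ge c\,\varepsilon^{\chi/2}.\tag{12}$$

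**Step 3: a local Lyapunov matrix.** Let $\eta=c_1\varepsilon$, with $c_1$ chosen below. By (10), there is a $c_2>0$ such that $|z_j-\hat z_j|\le\eta$ on $\mathcal I:=\{s^2\le c_2\varepsilon\}$. Fix $s\in\mathcal I$ and a solution of $\dot x=H(s)x$. The vectors $y_S=\eta^{-|S|}Q_Sx$ satisfy
$$\dot y_S=\hat z_jy_S+\eta\,y_{S\cup\{j\}}\qquad\text{for any }j\notin S.$$
Expanding $\prod_j(H-z_jI)\Pi=0$ gives $\|y_{\{1,\dots,m\}}\|\le\sum_S\|y_S\|$, where $S$ runs over the proper subsets. The $\hat z_j$ are imaginary. So, if $c_1$ is small enough in terms of $n$,
$$\frac d{dt}\sum_S\|y_S\|^2\le\varepsilon\sum_S\|y_S\|^2.$$

Let $V_1$ be the real symmetric matrix of the form $\varepsilon^{-1}\sum_S\|y_S\|^2$, summed over the imaginary eigenvalues of $H(0)$. Let $\Pi_-$ be the projector associated with the remaining eigenvalues, and put $V_2=\int_0^\infty e^{tH^T}\Pi_-^T\Pi_-e^{tH}dt$. Since $y_\emptyset=\Pi x$ and the projectors sum to $I$, the matrix $2(n+1)(V_1+V_2)$ satisfies $-\mathcal L_{H-\varepsilon I}(\cdot)\succeq2I$ on $\mathcal I$.

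This matrix is a polynomial in $1/\varepsilon$ of degree at most $2n-1$, with coefficients that are real-analytic in $s$ near $0$. Replace each coefficient by a symmetric trigonometric polynomial with the same Taylor expansion to order $4n$. The change is $O(\varepsilon)$ on $\mathcal I$. We obtain a trigonometric polynomial $V$ of bounded degree such that $\|V\|\le C\varepsilon^{1-2n}$ everywhere and
$$-\mathcal L_{H-\varepsilon I}V\succeq I,\qquad\|V(s)\|\le C\sum_{k=0}^{n-1}\varepsilon^{-2k-1}|s|^{2k-2\mu}\qquad\text{on }\mathcal I.\tag{13}$$
The objects associated with $s_0\in\mathcal Z$ are denoted by $V_{s_0}$ and $\mathcal I_{s_0}$.

**Step 4: polynomial cutoffs.** Let $q$ be a large integer and put $\varepsilon=Mq^{-\kappa_n}$, where $M\ge1$ will be fixed at the end. The constants below do not depend on $M$ or $q$. Since $1<\kappa_n\le10/7$, we have $q\varepsilon\le1$ and $q\sqrt\varepsilon\ge q^{2/7}$ for large $q$. Fix an even integer $r$ such that $r\ge\nu+2n$ at every point of $\mathcal Z$ and
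$$\varepsilon^{-n^2-2n}(q\sqrt\varepsilon)^{-r}=o(\varepsilon)\qquad(q\to\infty).\tag{14}$$

Put $\sigma(s)=\min(1,\operatorname{dist}(s,\mathcal Z))$, with $\sigma=1$ if $\mathcal Z$ is empty. Write $D_\varepsilon=\sum_k\varepsilon^kd_k(s)$. Each $d_k$ is a fixed trigonometric polynomial. It is positive outside $\mathcal Z$, because a monic real Hurwitz polynomial has positive coefficients. Bounding the logarithmic derivative of $d_k$ gives a $c_3>0$ such that $|d_k(\zeta)-d_k(s)|\le d_k(s)/2$ for real $s$ and complex $\zeta$ with $|\zeta-s|\le c_3\sigma(s)$. Hence every complex zero $\zeta$ of $D_\varepsilon$ satisfies
$$|\zeta-s|\ge c_3\sigma(s)\qquad\text{for all real }s.$$

Modulo $2\pi$, these zeros are bounded in number, and they come in nonreal conjugate pairs. For each of them, let $\xi=e^{\pm i(s-\zeta)}$, with the sign such that $|\xi|<1$ for real $s$. Put $k_\zeta=(q^{-1}\sum_{j=0}^{q-1}\xi^j)^r$. Then $k_\zeta(\zeta)=1$. Also $|1-\xi|\ge c\sigma(s)$, which gives $|k_\zeta(s)|\le C(1+q\sigma(s))^{-r}$.

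Let $\Psi=\prod_\zeta(1-k_\zeta)$, the zeros being repeated according to multiplicity. This is a real trigonometric polynomial of degree $O(q)$, it is divisible by $D_\varepsilon$, and
$$|\Psi(s)-1|\le C(1+q\sigma(s))^{-r}.\tag{15}$$
We also need the trigonometric polynomial
$$\beta(s):=\Big|q^{-1}\sum_{j=0}^{q-1}e^{j(is-1/q)}\Big|^r\asymp(1+q|s|)^{-r},\qquad|s|\le\pi.$$

**Step 5: gluing.** Define
$$\hat P:=\Psi R_\varepsilon Y+C_1\sum_{s_0\in\mathcal Z}\beta(\cdot-s_0)V_{s_0}.$$
By Cramer's rule, this is a trigonometric polynomial of degree $O(q)$. Cramer's rule also gives $\|R_\varepsilon\|\le C\varepsilon^{-n^2}$. By (14), the term indexed by $s_0$ is uniformly $o(\varepsilon)$ outside $\mathcal I_{s_0}$. The same holds for $(\Psi-1)Y$ and $(\Psi-1)R_\varepsilon Y$ outside the union of these intervals.

On $\mathcal I_{s_0}$, (15) gives $\Psi Y\succeq Y-C\beta(\cdot-s_0)I$. Taking $C_1$ at least equal to this constant and using (13), we get on the whole circle
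$$-\mathcal L_{H-\varepsilon I}\hat P\succeq Y-o(\varepsilon)I.\tag{16}$$

On $\mathcal I_{s_0}$, (3) and (13) also give $0\preceq R_\varepsilon Y\preceq CV_{s_0}$. Hence $\|\hat P-R_\varepsilon Y\|\le C\beta(\cdot-s_0)\|V_{s_0}\|+o(\varepsilon)$ there. By (13), the integral of the first term against $v$ is at most
$$C\sum_{k=0}^{n-1}\varepsilon^{-2k-1}\int_{\mathbb R}\frac{|s|^{\chi+1+2k}}{(1+q|s|)^r}ds\le C\sum_{k=0}^{n-1}\varepsilon^{-2k-1}q^{-\chi-2k-2}\le C\varepsilon^{1-2n}q^{-2n-\chi}.$$
By (12), we have $q^{-\chi}=(q\sqrt\varepsilon)^{-\chi}\varepsilon^{\chi/2}\le C(q\sqrt\varepsilon)^{-1}\mathcal E(\varepsilon)$. Summing over $\mathcal Z$ and using $\kappa_n(2n-\frac12)=2n+1$, we find
$$\int v\,\|\hat P-R_\varepsilon Y\|\,ds\le C\varepsilon^{\frac12-2n}q^{-2n-1}\mathcal E(\varepsilon)+o(\varepsilon)=CM^{\frac12-2n}\mathcal E(\varepsilon)+o(\varepsilon).\tag{17}$$

Finally, define $\tilde P(\cos s)=\frac12(\hat P(s)+\hat P(-s))$, an algebraic polynomial of degree $O(q)$. The functions $H$, $Y$ and $v$ are even in $s$, so (16) and (17) persist for $\tilde P$. Recall that $\tau=c_0\mathcal E(\varepsilon)\ge c\varepsilon$. If $M$ is fixed large enough, then (9) holds for all large $q$. Thus $\alpha_d\ge-Mq^{-\kappa_n}$ for $d\ge Cq$, which proves the theorem. ◇

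**Remark 8.** If $\mathcal P$ is an interval and $\lambda>0$ on $\mathcal P\times\mathcal P$, then $\alpha^\star-\alpha_d\le Ce^{-cd}$, with constants depending on the system. Indeed, the reduction to irreducible blocks and Steps 1–2 apply for every $n$. Here $\nu\le1$, which contradicts (12) unless $\mathcal Z$ is empty. So $R_\varepsilon Y$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]$. Its best polynomial approximation of degree $d$ has error $O(e^{-cd})$, and it satisfies (9) once $\varepsilon\ge Ce^{-cd}$.

## 4 Computational considerations

For one parameter, our bounds describe the SOS program of [1, Box 1] itself. A matrix polynomial that is positive semidefinite on $[-1,1]$ can be written as $\Sigma_0+(1-\rho^2)\Sigma_1$ with SOS matrices $\Sigma_i$, the degrees of the two terms exceeding its own by at most one [14]. So $\alpha_d$ is the supremum of the rates certified by that program with multipliers of degree $d+O(\ell)$.

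For several parameters, Theorem 5 bounds the degree of $P$ only, and says nothing about the multipliers. The lower bounds of the next section hold however (2) is verified. They also apply to the bounded real lemma [1, Theorem 6], whose upper-left block implies (2) with $\alpha=0$. If $\alpha_d<0<\alpha^\star$, that lemma certifies no finite gain at degree $d$.

The obstruction is specific to polynomials. The matrices $P_\alpha$ of Lemma 2 are rational, of degree bounded independently of $\alpha$.

## 5 Examples

Let $J$ be the shift matrix defined by $Je_1=0$ and $Je_j=e_{j-1}$ for $j\ge2$. Our examples use $\mathcal P=[-1,1]$ and
$$B(\rho):=J-\rho^2J^T.$$
For $\rho\ne0$, we have $B=\Delta\,\rho\Omega\,\Delta^{-1}$, where $\Delta=\operatorname{diag}(1,\rho,\dots,\rho^{n-1})$ and $\Omega=J-J^T$ is skew-symmetric. So $B$ has imaginary eigenvalues of modulus at most $2$, and
$$|(e^{tB(\rho)})_{ij}|\le|\rho|^{i-j},\qquad\|e^{tB(\rho)}\|\le|\rho|^{1-n}.\tag{18}$$
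In each example we specify $H$ and $\lambda$, and we set $A=H+\bar\lambda I/2$.

### 5.1 A system attaining the exponent $\kappa_n$

**Theorem 9.** *Let $n\ge1$ and $H(\rho)=B(\rho)-\rho^2I$. There is a $\lambda_0>0$ such that the system with kernel $\lambda(\rho,\theta)=\lambda_0\theta^{2n}$ satisfies $\alpha^\star-\alpha_d\asymp d^{-\kappa_n}$ for $d\ge1$, with constants depending on $n$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, use the notation of Section 3.2 with $a=\tilde\lambda=1$ and $\mathcal X=\mathbb S^n$. A common invariant subspace of the $A(\rho)$ is invariant under both $J$ and $J^T$, so $A$ is irreducible. By (18), for $\theta\ne0$,
$$\theta^{2n}\|R_0(\theta)\|\le\frac12,\qquad\theta^{2n}\|R_0(\theta)-R_\varepsilon(\theta)\|\le\frac{\varepsilon}{2(\theta^2+\varepsilon)}.\tag{19}$$
Hence $\mathcal K_0$ is well defined. By Lemma 6, its spectral radius is positive. We choose $\lambda_0$ so that this radius equals one.

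The Perron–Frobenius theorem for cone-preserving maps gives nonzero $X_0,W\succeq0$ such that $\mathcal K_0X_0=X_0$ and $\operatorname{tr}(W\mathcal K_0X)=\operatorname{tr}(WX)$ for all $X$. By Lemma 6, both matrices are positive definite. For every $\varepsilon>0$, the matrix $R_\varepsilon X_0$ satisfies (2) with $\alpha=-\varepsilon$. Therefore $\alpha^\star\ge0$.

Suppose now that a polynomial $P$ of degree at most $d$ satisfies (2) with $\alpha=-\varepsilon$, where $0<\varepsilon\le1$. Put $X=\lambda_0\int\theta^{2n}P(\theta)d\theta$ and normalize $P$ so that $\operatorname{tr}X=1$. By (3), $P\succeq R_\varepsilon X$. Hence $X\succeq\mathcal K_1X$, and Lemma 6 gives $X\succeq cI$. The polynomial $p=\operatorname{tr}(WP)$ is nonnegative on $[-1,1]$, and
$$p(0)\ge c\int_0^\infty e^{-2\varepsilon t}\|e^{tJ}\|^2dt\ge c\,\varepsilon^{1-2n}.\tag{20}$$
On the other hand, $\lambda_0\int\theta^{2n}p=\operatorname{tr}(WX)=\operatorname{tr}(W\mathcal K_0X)$. So, by (19), for every $\delta>0$ and with all integrals restricted to $[-1,1]$,
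$$\int_{|\theta|\le\delta}\theta^{2n}p\le\int\theta^{2n}\operatorname{tr}(WR_0X)-\int_{|\theta|>\delta}\theta^{2n}\operatorname{tr}(WR_\varepsilon X)\le C(\delta+\sqrt\varepsilon).\tag{21}$$

Let $k\in\{d,d+1\}$ be odd and put $\beta(\theta)=(T_k(\theta)/(k\theta))^2$, where $T_k$ is the Chebyshev polynomial. Then $\deg\beta\le2d$, $\beta(0)=1$ and $0\le\beta\le\min(1,(k\theta)^{-2})$ on $[-1,1]$. Integrating (21) over the level sets of $\beta$ gives
$$\int_{-1}^1\theta^{2n}p\beta\,d\theta\le C\int_0^1\Big(\frac1{k\sqrt y}+\sqrt\varepsilon\Big)dy\le C\Big(\frac1d+\sqrt\varepsilon\Big).$$
By Lemma 4, the left-hand side is at least $cd^{-2n-1}p(0)$. Together with (20), this gives
$$\varepsilon^{1-2n}\le Cd^{2n+1}\big(d^{-1}+\sqrt\varepsilon\big).$$
So $\varepsilon\ge cd^{-2n/(2n-1)}$ or $\varepsilon\ge cd^{-\kappa_n}$. Since $2n/(2n-1)\le\kappa_n$, we conclude in both cases that $\alpha_d\le-cd^{-\kappa_n}$. ◇

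### 5.2 Systems attaining the uniform bound

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For all $2\le n\le d$, there is a system with $n$ states and $\mathcal P=[-1,1]$ that satisfies (5) with $L=1$, $\ell=2$, and for which $\alpha^\star-\alpha_d\ge cn/d$.*

*Proof.* All constants in this proof are absolute. For $0<\delta\le1$, take
$$H(\rho)=B(\rho)-\delta I,\qquad\lambda(\rho,\theta)=\lambda_0\theta^{2n-4},\qquad\lambda_0=\frac{\delta^{3/2}}{9n^2}.$$
Then (5) holds with $L=3$, and we divide $A$ and $\lambda$ by $3$ at the end.

We first show that $\alpha^\star\ge0$. Put
$$m_{ij}=\int_{-1}^1\theta^{2n-4}\int_0^\infty e^{-2\delta t}(e^{tB(\theta)})_{ij}^2\,dt\,d\theta.$$
By (18), $m_{ij}\le1/\delta$ unless $(i,j)=(1,n)$. The function $t\mapsto(e^{t\Omega})_{1n}$ vanishes to order $n-1$ at $0$, and its derivative of order $n-1$ is bounded by $2^{n-1}$. Hence
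$$|(e^{tB})_{1n}|\le\frac{(2t)^{n-1}}{(n-1)!}\le(4/\delta)^{n-1}e^{\delta t/2}.$$
Combined with (18), this gives $m_{1n}\le\delta^{-1}\int_{\mathbb R}\min(\theta^{-2},16\delta^{-2})d\theta=16\delta^{-2}$.

Let $X_0=\operatorname{diag}(\sqrt\delta,1,\dots,1)$. By the Cauchy–Schwarz inequality, $\int\lambda\,\mathcal R_HX_0\,d\theta$ is dominated by the diagonal matrix with entries $n\lambda_0\sum_i(X_0)_{ii}m_{ij}$. These entries are at most $n^2\lambda_0/\delta\le\sqrt\delta$ for $j<n$, and at most $n(n+16)\lambda_0\delta^{-3/2}\le1$ for $j=n$. So $\mathcal R_HX_0$ satisfies (2) with $\alpha=0$.

Next, let $F=B-2\delta I$ and $\Lambda=\Lambda_{2n-3,d}$. Suppose that a continuous $P\succ0$ and a constant matrix $X$ satisfy
$$-\mathcal L_FP\succeq X,\qquad2X\succeq\int\lambda P\,d\theta,\qquad2X\succeq\lambda_0\Lambda P(0).\tag{22}$$
We claim that $\delta\ge c_1n/d$ for some absolute $c_1\in(0,1]$. By (3), $P\succeq\mathcal R_FX$. We apply (4) twice with $\delta_j=2\delta$.

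At $\theta=0$, we have $e_1=(F+2\delta I)^{n-1}e_n$, and $M=\delta^{n-1}$ is admissible. Therefore
$$X_{11}\le C^n\delta^{2n-1}P_{nn}(0).$$

For $|\theta|\ge1/2$, we use the recursion $e_{j+1}=\theta^{-2}(e_{j-1}-Be_j)$, where $e_0=0$. It gives $e_n=u(B)e_1$ for a polynomial $u$ with $|u|\le16^n$ on $|z|\le3$. This disc contains $\mathcal U+2\delta$. Therefore
$$X_{nn}\le C^n\delta\,P_{11}(\theta).$$

The last two inequalities in (22) now give
$$X_{nn}\ge C^{-n}\lambda_0\Lambda\delta^{1-2n}X_{11},\qquad X_{11}\ge C^{-n}\lambda_0\delta^{-1}X_{nn}.$$
Multiplying them yields $\delta^{2n-3}\ge C^{-n}\Lambda$. Since $n/2\le2n-3\le2d$, we have $\Lambda\ge(cn/d)^{2n-3}$, and the claim follows.

If a polynomial $P$ of degree at most $d$ satisfies (2) with $\alpha=-\delta$, then Lemma 4 shows that (22) holds with $X=\int\lambda P\,d\theta$. This is impossible for $\delta=c_1n/(2d)$. For this value, $\alpha_d\le-\delta$. ◇

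**Corollary 11.** *Let $\Gamma(n,d)$ be the supremum of $\alpha^\star-\alpha_d$ over all systems with $n$ states and any number of parameters that satisfy (5) with $L=1$, $\ell=2$. For $d\ge1$, and with absolute constants,*
$$\Gamma(1,d)\asymp d^{-2},\qquad\Gamma(n,d)\asymp\min(1,n/d)\quad(n\ge2).$$

*Proof.* The upper bounds follow from Theorem 5 and from $\alpha^\star-\alpha_0\le2L$. The lower bounds follow from Theorem 9, after rescaling, and from Theorem 10. For $d<n$, use $\Gamma(n,d)\ge\Gamma(n,n)$. ◇

### 5.3 Constant kernels and state-feedback

The examples in [1] draw each new parameter uniformly. Our lower bounds persist in that setting when several parameters are allowed.

**Proposition 12.** *Theorem 9 holds with a constant kernel on the unit ball of $\mathbb R^{2n+1}$. Theorem 10 holds with a constant kernel on the unit ball of $\mathbb R^{2n-3}$.*

*Proof.* Both examples depend on $\rho$ through $\rho^2$ only, and have a kernel $\lambda_0\theta^{2m}$. Replace $\rho^2$ by $\|\rho\|^2$ on the unit ball of $\mathbb R^{2m+1}$, and take the constant kernel with the same intensity. The process $\|\rho(t)\|^2$ has the same law as $\rho(t)^2$ had, so $\alpha^\star$ is unchanged. In both settings, averaging a polynomial solution of (2) over the orthogonal group gives a solution that is a polynomial in $\|\rho\|^2$, without increasing its degree. So $\alpha_d$ is unchanged as well. ◇

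The design conditions of [1, Theorem 7] use the variable $Q=P^{-1}$ and remove the integral by means of a slack variable $Z$. For a constant kernel and a zero input matrix, the integral-free inequality obtained in its proof implies
$$H(\rho)Q(\rho)+Q(\rho)H(\rho)^T+Z(\rho,\theta)+\bar\lambda\,Q(\rho)Q(\theta)^{-1}Q(\rho)\prec0,\qquad\int_{\mathcal P}Z(\rho,\theta)d\theta=0.\tag{23}$$
The degree of $Z$ is then an obstruction by itself.

**Corollary 13.** *For $2\le n\le d$, there is a system with a constant kernel on the unit ball of $\mathbb R^{2n-3}$ that satisfies (5) with $L=1$, $\ell=2$ and has $\alpha^\star\ge cn/d$, with $c>0$ absolute. For this system, (23) has no solution with $Q\succ0$ continuous and $Z$ polynomial of degree at most $d$ in $\theta$.*

*Proof.* Take the ball version of the system in Theorem 10 before rescaling, and subtract $\delta I$ from $A$. Then $H=F$ and $\alpha^\star\ge\delta$. Given a solution of (23), put $P=Q^{-1}$ and
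$$Y(\rho,\theta)=-\mathcal L_{F(\rho)}P(\rho)-P(\rho)Z(\rho,\theta)P(\rho).$$
Then $Y(\rho,\theta)\succ\bar\lambda P(\theta)$. Moreover, $Y(\rho,\cdot)$ has degree at most $d$, and its mean over the ball is $-\mathcal L_{F(\rho)}P(\rho)$.

This mean dominates $\int\lambda P\,d\theta$. Averaging over spheres and applying Lemma 4 shows that it also dominates $\lambda_0\Lambda P(0)$. So (22) holds with $X$ equal to the average of these two matrices. The argument following (22) applies unchanged on the ball and excludes $\delta=c_1n/(2d)$. Dividing $A$ and $\lambda$ by $4$ completes the proof. ◇

## 6 Future work

For a given system with an unrestricted number of parameters, Theorems 5 and 9 place the worst-case exponent between $1$ and $\kappa_n$. Its exact value for $n\ge2$ remains open. We have not determined the optimal dependence on $\ell$ in Theorem 5, nor optimized its constant. It would also be useful to find the corresponding rates for the optimal $L_2$-gain.

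## References

[1] C. Briat. Stability analysis and state-feedback control of LPV systems with piecewise constant parameters subject to spontaneous Poissonian jumps. arXiv:1801.03464, 2018.

[2] O. L. V. Costa, M. D. Fragoso and M. G. Todorov. *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

[3] M. Zakwan. Dynamic $L_2$ output feedback stabilization of LPV systems with piecewise constant parameters subject to spontaneous Poissonian jumps. *IEEE Control Systems Letters* 4, 2020.

[4] M. Zakwan. Stability analysis and state-feedback stabilization of LPV time-delay systems with piecewise constant parameters subject to spontaneous Poissonian jumps. arXiv:2102.04809, 2021.

[5] D. Henrion, D. Arzelier, D. Peaucelle and J.-B. Lasserre. On parameter-dependent Lyapunov functions for robust stability of linear systems. *IEEE Conference on Decision and Control*, 2004.

[6] X. Zhang, P. Tsiotras and T. Iwasaki. Lyapunov-based exact stability analysis and synthesis for linear single-parameter dependent systems. *International Journal of Control* 83, 2010.

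[7] P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters* 51, 2004.

[8] M. M. Peet and A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. *IEEE Transactions on Automatic Control* 57, 2012.

[9] Y. Zhao, T. Zhao and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

[10] O. L. V. Costa and D. Z. Figueiredo. Stochastic stability of jump discrete-time linear systems with Markov chain in a general Borel space. *IEEE Transactions on Automatic Control* 59, 2014.

[11] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Mathematical Journal* 17, 2006.

[12] P. D'Ancona and S. Spagnolo. Quasi-symmetrization of hyperbolic systems and propagation of the analytic regularity. *Bollettino dell'Unione Matematica Italiana* (8) 1-B, 1998.

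[13] J. Coville. On a simple criterion for the existence of a principal eigenfunction of some nonlocal operators. *Journal of Differential Equations* 249, 2010.

[14] H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra and its Applications* 345, 2002.
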